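# How Topology and Data Placement Determine the Minimax Latency of Semi-Decentralized Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-decentralized federated edge learning (SD-FEEL) trains one model across several edge clusters. Its existing guarantees describe the topology by a spectral gap and the non-IID data by one number, so they cannot tell where in the network the data differ. In this paper, we describe the pattern of non-IID data by an arbitrary positive semidefinite matrix. For every such matrix, every network and all device speeds, we determine the minimax latency of smooth non-convex training, up to logarithmic factors in time and constant factors in accuracy. The latency is governed by the time a neighborhood needs to predict the global gradient from its own noisy gradients, and the lower bound covers all randomized algorithms. When the pattern is unknown, has rank $r$, and some weighting of a given neighborhood represents the global loss, about $r$ network-wide aggregations suffice. The corresponding delay is unavoidable up to logarithmic factors. On a ring of $D$ edge servers with label skew, random, smoothly varying and sorted placements have optimal latencies that scale as $D^0$, $D^{2/3}$ and $D$, respectively.

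## I. Introduction

Federated learning trains a shared model on data that stay on client devices [1]. Aggregating at an edge server shortens each round, but one server reaches only a small part of the data. Hierarchical systems therefore join several edge clusters through the Cloud [2], and semi-decentralized systems join them through links between the edge servers [3], [4].

Sun *et al.* [4] proved that SD-FEEL converges on data that are not independent and identically distributed (non-IID). Their bound involves the second eigenvalue $\zeta$ of a mixing matrix and a scalar degree of non-IIDness $\kappa$. They left the optimal aggregation frequencies and heterogeneous devices for future work. Both issues depend on a more basic question: given the placement of the data, how far must information travel, and how often?

The known optimal complexities do not depend on the placement. Lu and De Sa [5] treated worst-case data. Tyurin and Richtárik [6] allowed arbitrary latencies and solved two extreme cases for zero-respecting algorithms: identical local losses (up to a logarithm) and unrelated local losses. Both cases were extended to limited bandwidth in [7]. The gap between them can be arbitrarily large. For convex problems, Tyurin [8] showed that scalar first- and second-order similarity does not close it at high accuracy.

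Another line of work does use the placement. Le Bars *et al.* [9] and Dandi *et al.* [10] chose mixing weights that make neighborhoods representative of the global data. Their results are upper bounds for decentralized stochastic gradient descent (SGD) and retain the spectral gap. Even *et al.* [11] studied the sample complexity of weighted gradient averaging for convex personalized learning, without network latencies.

In this paper, we give matching bounds that depend jointly on the network and the data. The contributions are as follows.

- We characterize the minimax latency for every network and every pattern matrix (Theorem 1). The characterization has no logarithmic gap when only first-order dissimilarity is assumed. It also specifies which clients to aggregate, with which weights, and how often.
- We determine the network-wide delay caused by not knowing a pattern of rank $r$ (Theorems 2 and 3). Such patterns arise when the local distributions are mixtures of a few latent ones, as in [12].
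- We solve the ring topology used in [4] for three placements of label-skewed data (Corollary 1). The random placement is as fast as IID data, even when $\kappa$ is much larger than the target accuracy.

Section II presents the system and the algorithm, and Section III states the main results. Section IV treats the ring, and Section V concludes. The proofs are in the Appendix.

## II. Semi-Decentralized FEEL

### A. System and Latency Model

The system has $C$ client nodes and $D$ edge servers, which together form a connected undirected network. Each link has a latency, and $d(u,v)$ denotes the shortest-path latency between nodes $u$ and $v$. Client $i$ needs time $h_i>0$ to compute one stochastic gradient of its loss $F_i:\mathbb R^M\to\mathbb R$. The objective is

$$F(x)=\sum_{i=1}^C m_iF_i(x),\qquad m_i\ge0,\quad \sum_i m_i=1.$$

We allow every algorithm that respects these delays, as in the graph oracle model [13]. The $n$-th query of client $i$ starts at time $(n-1)h_i$ and is answered at time $nh_i$. A query or output formed at node $v$ at time $t$ may be any measurable function of a shared random seed and of all answers with $nh_i+d(i,v)\le t$. In particular, messages may have any size. The fixed grid of starting times loses at most a factor of two, since after time is doubled each query can wait for the next grid point.

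An algorithm *reaches accuracy* $\varepsilon$ if a designated node outputs $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

### B. Training Algorithm

One node $v$ keeps the model and uses two procedures.

*1) Weighted aggregation.* Let $w\in\mathbb R^C$ satisfy $\mathbf 1^Tw=1$, with negative entries allowed. Node $v$ sends a model $x$ down a shortest-path tree. Each client with $w_i\ne0$ averages a batch of stochastic gradients at $x$ and multiplies the result by $w_i$. These vectors are summed on the way back, and the sum is denoted by $\mathrm{Agg}(x;w)$.

*2) Multi-level correction.* Level $j\in\{0,\dots,J\}$ has weights $w^j$ and is aggregated every $2^j$ iterations. Each level corrects the bias of the level below it. One more aggregation, with weights $w^{\rm init}$, is performed at the start. This combines the similarity correction of [14] with nested reference points as in [15].

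**Algorithm 1: Multi-level SD-FEEL**

1. Set $x_0=0$ and $G^{\rm init}=\mathrm{Agg}(x_0;w^{\rm init})$.
2. For $k=0,\dots,K-1$:
   - For each $j\le J$ such that $2^j$ divides $k$, compute $G^j_k=\mathrm{Agg}(x_k;w^j)$.
   - With $k_j=2^j\lfloor k/2^j\rfloor$ for $j\le J$ and $k_{J+1}=0$, set
   $$g_k=G^{\rm init}+\sum_{j=0}^J\big(G^j_{k_j}-G^j_{k_{j+1}}\big).$$
   - Set $x_{k+1}=x_k-\gamma g_k/\|g_k\|$, with no move if $g_k=0$.
3. Output one of $x_0,\dots,x_{K-1}$ uniformly at random.

Each link carries one model-sized vector at a time, so Algorithm 1 does not use the freedom to send long messages.

## III. Latency Analysis for SD-FEEL

### A. Assumptions

Let $E(x)\in\mathbb R^{M\times C}$ have columns $\nabla F_i(x)-\nabla F(x)$. A *pattern* is a positive semidefinite matrix $\Sigma\in\mathbb R^{C\times C}$ with $\Sigma m=0$. We write $\|w\|_\Sigma^2=w^T\Sigma w$.

**Assumption 1.** The following hold with known parameters.

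- (**Smoothness**) $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.
- (**Gradient noise**) Each query uses a fresh sample. Its answer is unbiased for $\nabla F_i(x)$ and has variance at most $\sigma^2$.
- (**Pattern of non-IIDness**) For all $x,y\in\mathbb R^M$ and $w\in\mathbb R^C$,

$$\|E(x)w\|\le\kappa\|w\|_\Sigma,\qquad \|(E(x)-E(y))w\|\le\delta\|x-y\|\,\|w\|_\Sigma. \tag{1}$$

The value $\delta=\infty$ means that the second condition is dropped.

IID data correspond to $\Sigma=0$. If all $\Sigma_{ii}\le1$ and $\delta\le L$, the assumptions of [4] hold with smoothness constant $2L$. The off-diagonal entries of $\Sigma$ add information that $\kappa$ lacks: they record which clients resemble or offset one another. Block matrices describe clustered data, distance-based kernels describe spatial correlation, and low-rank matrices describe label skew.

### B. Minimax Latency

Let $\mathcal T^*(\varepsilon)$ be the infimum of the times $t$ such that, in every dimension $M$, some algorithm reaches accuracy $\varepsilon$ by time $t$ on all instances satisfying Assumption 1. Fix $\varepsilon$ with $T\triangleq L\Delta/\varepsilon^2\ge1$.

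Within time $s$, client $i$ can deliver $b_i(v,s)=\lfloor (s-d(v,i))_+/h_i\rfloor$ gradients to node $v$. For an amplitude $a\ge0$, define

$$R_v(s,a)^2=\min_{\mathbf 1^Tw=1}\Big\{a^2\|w\|_\Sigma^2+\sigma^2\sum_i\frac{w_i^2}{b_i(v,s)}\Big\}. \tag{2}$$

Here $w$ is supported on the clients with $b_i(v,s)>0$, and $R_v=\infty$ if there are none. This is the risk of best linear unbiased prediction, also called kriging [16]. A related bias–variance objective, over nonnegative mixing weights, appears in [9]. The *prediction time* of $v$ is

$$\theta_v(a)=\min\{s:R_v(s,a)\le\varepsilon\}.$$

It is finite because $\Sigma m=0$.

Let $J$ be the least integer $j\ge0$ such that $2^j\delta\varepsilon/L\ge\kappa$ or $2^j\ge T$. Put $H=J+1$ and $a_j=\min\{\kappa,2^j\delta\varepsilon/L\}$, and define

$$\Phi(\varepsilon)=\min_v\Big\{\theta_v(\kappa)+T\max_{0\le j\le J}2^{-j}\theta_v(a_j)\Big\}. \tag{3}$$

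We run Algorithm 1 at a node $v$ attaining (3), with $\gamma=\varepsilon/(LH)$ and $K=\lceil TH\rceil$. The weights $w^j$ minimize (2) at $s=\theta_v(a_j)$ and $a=a_j$, and the batch sizes are $Hb_i(v,s)$. The initial aggregation is chosen in the same way with $a=\kappa$.

**Lemma 1.** *With these parameters, Algorithm 1 reaches accuracy $39\varepsilon$ within time $8H^3\Phi(\varepsilon)$.*

*Proof.* See Appendix C. □

**Lemma 2.** *There is an absolute constant $c_1>0$ such that $\mathcal T^*(c_1\varepsilon)\ge\Phi(\varepsilon)/(6H)$.*

*Proof.* We construct a loss that forces any algorithm to solve a long sequence of Gaussian prediction problems, one after another. Their amplitudes are interleaved so that moving the work between nodes does not help. See Appendices A, B and D. □

The two lemmas give the main result.

**Theorem 1.** *For every network, all computation times $h_i$, all data weights $m$ and every pattern $\Sigma$,*

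$$\mathcal T^*(c_1\varepsilon)\ge\frac{\Phi(\varepsilon)}{6H},\qquad \mathcal T^*(39\varepsilon)\le 8H^3\,\Phi(\varepsilon),$$

*where $H\le2+\log_2T$. If $\delta=\infty$ or $\kappa=0$, then $H=1$ and*

$$\Phi(\varepsilon)=\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\min_v\theta_v(\kappa).$$

*Remark 1.* Formula (3) has a simple reading. The model may have to travel a distance $\Delta/\varepsilon$, which consists of $T2^{-j}$ stretches of length $2^j\varepsilon/L$. Along one stretch, the non-IID part of the gradients can change with amplitude $a_j$. Recovering the global gradient after such a change takes time $\theta_v(a_j)$. The slowest scale determines the latency, and dyadic aggregation periods serve all scales at once.

*Remark 2.* When $\kappa=0$, $\theta_v$ is the first time at which $v$ can collect $\max\{1,\sigma^2/\varepsilon^2\}$ gradients. For symmetric latencies, this recovers the homogeneous result of [6], without its logarithmic gap and without the restriction to zero-respecting algorithms.

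### C. Unknown Pattern

Algorithm 1 needs $\Sigma$. We now suppose only that the non-IIDness has low rank and that some unknown weighting of a given neighborhood represents the global loss. In this subsection, all clients have the same computation time $h$.

**Assumption 2.** The first two items of Assumption 1 hold, and $\|\nabla F_i(x)-\nabla F(x)\|\le\kappa$ for all $i$ and $x$. In addition:

- (**Rank**) The rows of $E(x)$ lie in an unknown subspace of dimension at most $r$ that does not depend on $x$, where $r\ge1$ is known.
- (**Representability**) A set $S$ of $n$ clients and a number $\omega\ge\|m\|$ are known. Some unknown $w^*$ supported on $S$ satisfies $\mathbf 1^Tw^*=1$, $\|w^*\|\le\omega$ and $\sup_x\|E(x)w^*\|\le\varepsilon$.

Only the columns of $E(x)$ in $S$ matter for the algorithm, so we may take $r\le n$. Let $\mu$ be the Gaussian measure on the hyperplane $\{w\in\mathbb R^S:\mathbf 1^Tw=1\}$ with mean $w^0=\mathbf 1/n$ and variance $\omega^2/r$ in each direction. Algorithm 2 learns the weights by centroid cuts, a classical method in convex optimization (see [17]). The integers $Q$ and $B$ are specified in Appendix E.

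**Algorithm 2: SD-FEEL with learned weights**

Start at $x=0$, with $\mathcal W$ equal to the whole hyperplane. Put $K=\lceil T\rceil$ and $\tau_2=\lceil K/Q\rceil$. Repeat the following epoch until at least $K$ steps have been accepted.

1. Let $\bar w$ be the centroid of $\mu$ restricted to $\mathcal W$.
2. Using only $S$, take $\tau_2$ normalized steps of length $\varepsilon/L$. Each uses an $\varepsilon$-accurate estimate $g$ of $\sum_i\bar w_i\nabla F_i$ at its starting point.
3. In one network-wide aggregation, obtain an $\varepsilon$-accurate estimate $\hat g$ of $\nabla F$ at each of these $\tau_2$ points.
4. If $\|g-\hat g\|\le8\varepsilon$ at all of them, accept all the steps. Otherwise, accept the steps before the first violating point $x$ and return to $x$. Collect a fresh average $\hat g_i$ of $B$ gradients at $x$ from each $i\in S$, and make the cut
$$\mathcal W\leftarrow\mathcal W\cap\Big\{w:\Big\|\sum_iw_i\hat g_i-\hat g\Big\|\le4\varepsilon\Big\}.$$

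Abort after $Q$ cuts or if $\mu(\mathcal W)<e^{-Q}$. Otherwise, among the starting points of accepted steps, output the one with the smallest $\|\hat g\|$.

**Theorem 2.** *Let Assumption 2 hold, and run Algorithm 2 at node $v$. Put*

$$s=\max_{i\in S}d(v,i)+h\Big(1+\frac{\sigma^2\omega^2}{\varepsilon^2}\Big),\qquad t_{\rm net}=\max_{u,u'}d(u,u').$$

*The algorithm reaches accuracy $22\varepsilon$ with $O\big(r\log(2+\kappa\omega\sqrt n/\varepsilon)\big)$ network-wide aggregations and latency*

$$\tilde O\big((T+rn)\,s+r\,t_{\rm net}\big),$$

*where $\tilde O$ hides polylogarithmic factors in $T$, $n$ and $\kappa\omega/\varepsilon$.*

*Proof.* See Appendix E. □

For the converse, let $m$ be uniform and let every cluster have $n$ clients. Suppose that the clusters are divided into three groups of equal size. Let $t_{\rm sep}$ be the least $t$ such that some node is within latency $t$ of a client of every group. On a ring cut into three arcs, and on a complete graph of servers, $t_{\rm sep}=\Theta(t_{\rm net})$ when all link latencies are of the same order.

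**Theorem 3.** *There is an absolute constant $c_2$ with the following property. Let $p=\lceil c_2\log(Cr(2+t_{\rm sep}/h))\rceil$, and suppose that $r\ge p$, $n\ge4r+1$ and $\kappa\ge\varepsilon$. Consider the instances in which $\sigma=0$, every $F_i$ is $L$-smooth, and every single cluster satisfies Assumption 2 with $\omega=7$ and $E(x)w^*\equiv0$. Any algorithm that reaches accuracy $c_1\varepsilon$ on all of them has latency*

$$\Omega\big(t_{\rm sep}\min\{T,\ r/p\}\big).$$

*Proof.* See Appendix F. □

*Remark 3.* In Theorem 3, any cluster could train alone if it knew its weights, so the delay is purely a cost of learning the pattern. Network-wide minibatch SGD crosses the network $O(T)$ times. On the networks just mentioned, and for $r\ge p$, the optimal number of crossings is therefore $\min\{r,T\}$ up to logarithmic factors. For $r<T$, it is attained with about $T/r$ local aggregations between network-wide ones.

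## IV. Case Study: Label Skew on a Ring

### A. Settings

Consider a ring of $D\ge6$ servers, where $D$ is a multiple of three. Each server has $n$ clients, and $m$ is uniform. All link latencies and computation times are $\Theta(1)$. There is a fixed number $r\ge2$ of classes, and

$$F_i=\sum_{l=1}^r\Pi_{il}f_l .$$

The known matrix $\Pi$ contains the label proportions. The unknown class losses $f_l$ are $L$-smooth and satisfy $\|\nabla f_l-\nabla F\|\le\kappa$. The first two items of Assumption 1 hold. As in [4], a client computes stochastic gradients of its own loss $F_i$ only.

Let $\bar\Pi=\Pi^Tm$ and

$$\Sigma=(\Pi-\mathbf 1\bar\Pi^T)(\Pi-\mathbf 1\bar\Pi^T)^T. \tag{4}$$

By the Cauchy–Schwarz inequality, (1) holds with constants $\sqrt r\kappa$ and $\sqrt rL$. We compare three placements.

- **Random:** the rows of $\Pi$ are independent $\mathrm{Dir}_r(1/2)$ vectors. This is the per-client version of the Dirichlet partition in [4].
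- **Smooth:** $r=3$ and $\Pi_{il}=\frac13\big(1+\cos(\vartheta_i-2\pi l/3)\big)$, where $\vartheta_i=2\pi k/D$ for the clients of the $k$-th server.
- **Sorted:** $r=3$, and each of three equal arcs holds one class.

### B. Results

**Corollary 1.** *Let $q=\sigma^2/(n\varepsilon^2)\in[1,D^2]$, and let $\kappa/\varepsilon$ and $T$ exceed a sufficiently large absolute constant. The minimax latency for accuracy $\varepsilon$ is as follows, with constants that may depend on $r$.*

| Placement | Minimax latency |
|---|---|
| Random (with probability at least $0.9$ over $\Pi$) | $\Theta(T\,q^{1/2})$ |
| Smooth | $\Theta(T\,D^{2/3}q^{1/6})$ |
| Sorted | $\Theta(T\,D)$ |

*Proof.* See Appendix G. □

*Remark 4.* The three placements have the same $\zeta$ and obey the same bound $\kappa$, so these two parameters cannot distinguish them. The step-size conditions in Theorem 1 of [4] imply, in its notation, $\eta L\tau_1\tau_2=O(1-\zeta^\alpha)$. That guarantee therefore requires $\Omega(T/(1-\zeta))=\Omega(TD^2)$ model exchanges. The method of [6] that is optimal for unrelated losses takes time $\Theta(TD)$. Corollary 1 shows that, for $q\ll D^2$, only the sorted placement needs this much. The random placement has the latency of IID data.

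## V. Conclusions

We showed that the optimal latency of non-convex SD-FEEL reduces to a linear prediction problem that combines the topology, the device speeds and the pattern of non-IID data. A low-rank pattern can be learned during training, with a number of network-wide aggregations close to its rank.

The results have some limits. The lower bounds use high-dimensional models and a gradient oracle with bounded variance. Condition (1) is ellipsoidal, so it captures label skew only up to a factor $\sqrt r$ in its constants. Theorem 2 takes the neighborhood $S$ as an input. Removing the factors of $H$ and finding the best neighborhood without knowing $\Sigma$ remain open.

## Appendix

### A. Notations

We use the following standard facts.

- **(F1)** Let $\xi\sim\mathcal N(0,\nu^2I)$ and let $\mathcal B$ be symmetric and convex. For every vector $a$,
$$e^{-\|a\|^2/(2\nu^2)}\Pr(\xi\in\mathcal B)\le\Pr(\xi\in a+\mathcal B)\le\Pr(\xi\in\mathcal B).$$
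The upper bound is Anderson's inequality [18]. The lower bound follows by averaging the density at $a+\xi$ and $a-\xi$.
- **(F2)** Chernoff's bound gives $\Pr(\chi_p^2\le p/2)\le e^{-p/11}$ and $\Pr(\chi^2_p\ge4p)\le e^{-p/2}$.
- **(F3)** An $a\times b$ standard Gaussian matrix with $a\le b$ has smallest singular value at least $\sqrt b-\sqrt a-t$ with probability at least $1-e^{-t^2/2}$ [19].
- **(F4)** Under a log-concave probability measure, a halfspace containing the centroid has measure at least $1/e$ [20].

The time $\theta_v(a)$ is nondecreasing in $a$. Since $b_i(u,s+d(u,v))\ge b_i(v,s)$, it also satisfies

$$|\theta_u(a)-\theta_v(a)|\le d(u,v). \tag{5}$$

**The hard instance.** Chains of stages for non-convex lower bounds are due to [21], and the smooth selection of the last active stage is adapted from [22]. In our chain, each stage has a Gaussian target, which the clients see only through Gaussian masks with covariance proportional to $\Sigma$.

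Fix a smooth nonincreasing function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Fix a smooth function $\varphi_0$ with $\varphi_0(t)=t$ on $[0,3]$ and $0\le\varphi_0'\le1$ that is constant on $[4,\infty)$. For $y\in\mathbb R^p$, put $\varphi(y)=\varphi_0(\|y\|)y/\|y\|$, with $\varphi(0)=0$. Then $\|\varphi\|\le4$. The first two derivatives of $\varphi$ and of $\psi(\|\cdot\|)$ are bounded independently of $p$.

A *schedule* consists of levels $j_1,\dots,j_N\in\{0,1,\dots\}$ with $j_k\le j_{k-1}+1$, and amplitudes $\bar a_1,\dots,\bar a_N\ge0$. Put $\ell_k=2^{j_k}\varepsilon/L$. Split $x\in\mathbb R^{Np}$ into $N$ blocks, and let $y_k$ be the $k$-th block divided by $\ell_k$.

Independently for each $k$, draw a target $u_k\sim\mathcal N(0,I_p/p)$ and an independent matrix $Z_k\in\mathbb R^{p\times C}$ whose rows are independent $\mathcal N(0,\bar a_k^2\Sigma/(\varepsilon^2p))$ vectors. Set $\Gamma_1=1$. For $k\ge2$, set

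$$\alpha_k=\psi(\|y_{k-1}-u_{k-1}\|),\quad \Gamma_k=\alpha_k^2,\quad \Lambda_k=\sum_{l>k:\,j_l=j_k}\Gamma_l,\quad S_k=\psi(\Lambda_k).$$

For masks $z=(z_1,\dots,z_N)$ with $z_k\in\mathbb R^p$, and a small absolute constant $c>0$, define

$$F^z(x)=c\varepsilon\Big\{\sum_{k=1}^N\frac{\ell_k}2\|y_k\|^2-\ell_1\langle u_1+z_1,y_1\rangle-\sum_{k=2}^N\ell_k\Gamma_k\big[8+\langle u_k+S_kz_k,\varphi(y_k)\rangle\big]\Big\}. \tag{6}$$

The loss $F_i$ is $F^z$ with $z_k=z_{k,i}$, the $i$-th column of $Z_k$. The function $F^z$ is affine in $z$, and $Z_km=0$ almost surely. Hence $F=F^0$ and

$$E(x)w=\nabla(F^z-F^0)(x)\quad\text{with } z_k=Z_kw. \tag{7}$$

**The oracle.** Each query has its own independent vectors $\xi_1,\dots,\xi_N\sim\mathcal N(0,\sigma^2I_p/(\varepsilon^2p))$. At a query point $x$, let $k$ be the largest index with $\Gamma_k(x)>0$. Client $i$ receives the gradient of $F_i$ with $z_{k,i}$ replaced by $z_{k,i}+\xi_k$.

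The *depth-$k$ oracle* is defined in the same way after replacing $\Gamma_l$ by $0$ for all $l>k$. It has two properties.

- **(P1)** It agrees with the true oracle at $x$ if $\Gamma_l(x)=0$ for all $l>k$, because $\nabla\Gamma_l$ vanishes wherever $\Gamma_l$ does.
- **(P2)** Its answer is a function of $x$, of $(u_l,Z_l,\xi_l)_{l<k}$, and of $Y=u_k+z_{k,i}+\xi_k$, because $S_k\equiv1$ after the replacement.

### B. Lemmas

**Lemma 3.** *Suppose that $\|u_k\|\le2$ for all $k$. The following hold with absolute implied constants.*

*(a) $F$ is $O(c)L$-smooth, and $F(0)-\inf F\le16c\varepsilon\sum_k\ell_k$.*

*(b) If $\|\nabla F(x)\|\le c\varepsilon/4$, then $\|y_N-u_N\|\le1/4$.*

*(c) Let $\beta_j=\max\{\|z_k\|:k\ge2,\ j_k=j\}$, with $\max\emptyset=0$. The gradient of $F^z-F^0$ has norm $O(c\varepsilon)(\|z_1\|+\sum_j\beta_j)$ and Lipschitz constant $O(cL)\max_j2^{-j}\beta_j$.*

*(d) The oracle is unbiased and has variance $O(c^2)\sigma^2$.*

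*Proof.* Primes on functions of $x$ denote derivatives along a direction $\eta=(\eta_1,\dots,\eta_N)$. For $k\ge2$, put $e_k=(\|\eta_{k-1}\|+\|\eta_k\|)/\ell_k$. Since $\ell_k\le2\ell_{k-1}$, the first derivatives of $\alpha_k$ and $\varphi(y_k)$ are $O(e_k)$, and their second derivatives are $O(e_k^2)$.

(a) As $\ell_k\ge\varepsilon/L$, these bounds give $|F''|=O(cL)\|\eta\|^2$. For $z=0$, each square bracket in (6) lies in $[0,16]$, and $\|y_1\|^2/2-\langle u_1,y_1\rangle\ge-2$. Thus $F(0)\le0$ and $F\ge-16c\varepsilon\sum_k\ell_k$.

(b) Suppose that some $k$ has $\|y_k-u_k\|>1/4$, and take the least such $k$. Then $\Gamma_k=1$, and the $k$-th block of $\nabla F$ is

$$c\varepsilon\big[y_k-\mathrm D\varphi(y_k)^Tu_k+\lambda(y_k-u_k)\big],$$

where $\mathrm D\varphi$ is replaced by $I$ if $k=1$. The last term comes from $\Gamma_{k+1}$ and is absent for $k=N$. We have $\lambda\ge0$, because $\psi$ is nonincreasing and the brackets in (6) are nonnegative.

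If $k=1$ or $\|y_k\|\le3$, the block equals $c\varepsilon(1+\lambda)(y_k-u_k)$, whose norm exceeds $c\varepsilon/4$. Otherwise, its inner product with $y_k/\|y_k\|$ is at least $c\varepsilon(\|y_k\|-2)>c\varepsilon$. Both cases contradict the hypothesis.

(c) The first stage contributes a linear function whose gradient has norm $c\varepsilon\|z_1\|$. For the other stages, fix a level $j$ and put

$$\mathcal K=\{k\ge2:j_k=j\},\qquad \bar e^{\,2}=\sum_{k\in\mathcal K}e_k^2,\qquad P_k=\Gamma_k\langle z_k,\varphi(y_k)\rangle.$$

At a given $x$, the set $\mathcal A=\{k\in\mathcal K:\Lambda_k<1/2\}$ is a final segment of $\mathcal K$, so $\sum_{k\in\mathcal A}\alpha_k^2\le3/2$. For $k\in\mathcal K\setminus\mathcal A$, the function $S_k$ and its derivatives vanish at $x$.

The Cauchy–Schwarz inequality gives $\sum_{k\in\mathcal A}\alpha_ke_k=O(\bar e)$. Hence $|S_k'|=O(\bar e)$ and $|S_k''|=O(\bar e^{\,2})$ for $k\in\mathcal A$. Moreover,

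$$|P_k|=O(\beta_j\alpha_k^2),\qquad |P_k'|=O(\beta_j\alpha_ke_k),\qquad |P_k''|=O(\beta_je_k^2).$$

By the product rule, $\sum_{k\in\mathcal K}S_kP_k$ has first derivative $O(\beta_j\bar e)$ and second derivative $O(\beta_j\bar e^{\,2})$. In $F^z-F^0$, this sum is multiplied by $-c\varepsilon\cdot2^j\varepsilon/L$. Level $j$ therefore contributes $O(c\varepsilon\beta_j)\|\eta\|$ to the first derivative, and

$$O(cL2^{-j}\beta_j)\sum_{k\in\mathcal K}(\|\eta_{k-1}\|+\|\eta_k\|)^2$$

to the second. Summing over $j$ proves (c), since the sets $\mathcal K$ are disjoint.

(d) The index $k$ used by the oracle does not depend on the noise. The error is linear in $\xi_k$, and by (c) its norm is $O(c\varepsilon)\|\xi_k\|$. □

The *cost* of a schedule is the following minimum over sequences of nodes:

$$X=\min_{v_1,\dots,v_N}\Big\{\sum_{k=1}^N\theta_{v_k}(\bar a_k)+\sum_{k=1}^{N-1}d(v_k,v_{k+1})\Big\}. \tag{8}$$

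**Lemma 4.** *Suppose that an algorithm outputs $\hat x$ at a time $t_0<X/2$. Let $N_q$ be one plus the number of queries started by then. With probability at least $1-NN_qe^{-p/11}$ over the instance, the noise and the seed, $\hat x$ satisfies $\|y_N-u_N\|\ge1/2$.*

*Proof.* We use a work function, as in the theory of metrical task systems [23]. Let $W_0=0$ and

$$W_k(v)=\min_{v'}\Big\{W_{k-1}(v')+\tfrac12\theta_{v'}(\bar a_k)+\tfrac12d(v',v)\Big\}.$$

Each $W_k$ is $\frac12$-Lipschitz with respect to $d$. Consequently,

$$W_{k-1}(v)\le W_k(v)\le W_{k-1}(v)+\tfrac12\theta_v(\bar a_k). \tag{9}$$

Also, $\min_vW_N(v)=X/2$.

Consider a modified run with the same random variables. A query that client $i$ starts at time $t'\le t_0$ is answered by the depth-$k$ oracle, where $k$ is the least index with $t'<W_k(i)$. These depths are deterministic.

*Step 1: available information.* Fix $k$ and a point formed in the modified run at node $v$ and time $t<W_k(v)$. A query of client $i$ that can influence this point starts at a time $t'$ with $t'+h_i+d(i,v)\le t$. Then $t'<W_k(i)$, so its depth is at most $k$. Its depth equals $k$ only if

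$$t'\ge W_{k-1}(i)\ge W_{k-1}(v)-d(i,v)/2.$$

Put $s=2(t-W_{k-1}(v))$. The relevant depth-$k$ queries of client $i$ fit in an interval of length $(s-d(i,v))_+/2$, so there are at most $b_i(v,s)$ of them. By (9), $s<\theta_v(\bar a_k)$, and hence $R_v(s,\bar a_k)>\varepsilon$.

By (P2) and induction over time, the point is a function of the seed, the variables of the stages before $k$, and the vectors $Y$ of these depth-$k$ queries. This is a fixed collection of jointly Gaussian observations, and it does not depend on the query points.

*Step 2: remaining uncertainty.* Condition on all these variables. Then $u_k$ is Gaussian, with independent coordinates of a common variance. This variance is the least mean-square error of a linear estimator.

Consider a linear estimator that gives total weight $w_i$ to the observations of client $i$, and put $\lambda=\mathbf 1^Tw$. Its mean-square error in one coordinate, multiplied by $p$, is at least

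$$(1-\lambda)^2+\frac1{\varepsilon^2}\Big(\bar a_k^2\|w\|_\Sigma^2+\sigma^2\sum_i\frac{w_i^2}{b_i(v,s)}\Big)\ge(1-\lambda)^2+\lambda^2\ge\frac12.$$

The first inequality applies (2) to $w/\lambda$ and is trivial for $\lambda=0$. By (F1) and (F2), the point satisfies $\|y_k-u_k\|<1/2$ with probability at most $e^{-p/11}$.

*Step 3: coupling.* Take a union bound over all such pairs of a point and an index $k$. Outside the resulting event, every query of depth $k$ satisfies $\|y_l-u_l\|\ge1/2$ for all $l\ge k$, because $W_l\ge W_k$. Thus $\Gamma_l=0$ at that query for all $l>k$. By (P1) and induction over time, the true and modified runs coincide. The output is formed before time $\min_vW_N(v)$, so it satisfies the claim. □

**Lemma 5.** *There is a schedule with levels in $\{0,\dots,J\}$, with $\bar a_1=\kappa$ and $\bar a_k=a_{j_k}$ for $k\ge2$, such that $\sum_k\ell_k\le4\Delta/\varepsilon$ and $X\ge\Phi(\varepsilon)/(3H)$.*

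*Proof.* Put $U=\lceil T/H\rceil$. Start with one stage of level $0$, followed by $U$ segments. Segment $\iota\in\{1,\dots,U\}$ lists, in increasing order, the levels $j\le J$ for which $2^j$ divides $\iota$. This is a valid schedule. Since $H\le2T$,

$$\sum_k2^{j_k}\le1+UH\le1+T+H\le4T,$$

which is the required bound on $\sum_k\ell_k$.

Let $(v_k)$ attain (8). By (5) and $\bar a_1=\kappa$, we have $\theta_{v_k}(\kappa)\le X$ for every $k$. Put $\Psi(v)=\max_{j\le J}2^{-j}\theta_v(a_j)$. We claim that $\Psi(v_k)\le2X/U$ for some $k$.

Suppose not. At every $v_k$, a maximizing level $j$ then satisfies $2^j<U/2$, because $\theta_{v_k}(a_j)\le X$. We group consecutive segments into windows. If a window starts at node $v$, and $j$ is a maximizing level of $v$, the window consists of $2^j$ segments. Such a window contains a stage of level $j$. By (5), the terms of (8) inside it add up to at least $\theta_v(a_j)>2^j\cdot2X/U$.

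A new window fits as long as at most $U/2$ segments have been used. The windows therefore cover more than $U/2$ segments, and their total cost exceeds $X$. This is a contradiction.

Evaluating (3) at the node given by the claim yields $\Phi(\varepsilon)\le X+2TX/U\le3HX$. □

### C. Proof of Lemma 1

The conditional mean of $\mathrm{Agg}(x;w)$ is $\nabla F(x)+E(x)w$. The terms $\nabla F$ telescope in $g_k$, so

$$g_k-\nabla F(x_k)=E(x_0)w^{\rm init}+\sum_{j=0}^J\big(E(x_{k_j})-E(x_{k_{j+1}})\big)w^j+\text{noise}.$$

We bound the terms in turn.

- The first term has norm at most $\kappa\|w^{\rm init}\|_\Sigma\le\varepsilon$.
- For $j<J$, we have $a_j=2^j\delta\varepsilon/L$, and the two points are at most $2^j\gamma$ apart. The $j$-th term has norm at most $a_j\|w^j\|_\Sigma/H\le\varepsilon/H$.
- If $a_J=\kappa$, the $J$-th term has norm at most $2\varepsilon$. Otherwise $2^J\ge T$, the two points are at most $(K-1)\gamma\le2^J\varepsilon/L$ apart, and the term has norm at most $\varepsilon$.
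- The noise is a signed sum of at most $2H+1$ distinct martingale differences, each with second moment at most $\varepsilon^2/H$.

Hence $\mathbb E\|g_k-\nabla F(x_k)\|\le(4+\sqrt3)\varepsilon$. Smoothness gives the usual inequality for normalized steps (see [24]):

$$F(x_{k+1})\le F(x_k)-\gamma\|\nabla F(x_k)\|+2\gamma\|g_k-\nabla F(x_k)\|+L\gamma^2/2. \tag{10}$$

Summing over $k$, we obtain

$$\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{\gamma K}+2(4+\sqrt3)\varepsilon+\frac{L\gamma}2\le13\varepsilon.$$

Markov's inequality gives the stated accuracy.

An aggregation with prediction time $s$ takes at most $\max_i\{2d(v,i)+(Hb_i(v,s)+1)h_i\}\le2Hs$. Here the maximum is over participating clients, and the extra $h_i$ covers the wait for the grid. Since $2^J\le2T$, level $j$ is aggregated $\lceil K/2^j\rceil\le4TH2^{-j}$ times. The total time is at most

$$2H\theta_v(\kappa)+8H^2T\sum_{j=0}^J2^{-j}\theta_v(a_j)\le8H^3\Phi(\varepsilon).\qquad\square$$

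### D. Proof of Lemma 2

Use the schedule of Lemma 5 and fix $t_0<\Phi(\varepsilon)/(6H)\le X/2$. The numbers $N$ and $N_q$ do not depend on $p$.

Write $Z_k=(\bar a_k/\varepsilon)G_k\Sigma^{1/2}$, where $G_k$ has independent $\mathcal N(0,1/p)$ entries. By the law of large numbers, the event that $\|u_k\|\le2$ and $\|G_k\|_{\rm op}\le2$ for all $k$ has probability tending to one as $p\to\infty$. On this event,

$$\|Z_kw\|\le2\bar a_k\|w\|_\Sigma/\varepsilon\quad\text{for all } k \text{ and } w.$$

We also have $\sum_{j\le J}a_j\le3\kappa$ and $2^{-j}a_j\le\delta\varepsilon/L$. By (7) and Lemma 3, Assumption 1 holds on this event once $c$ is a sufficiently small absolute constant.

Put $c_1=c/4$. By Lemmas 3(b) and 4, the probability that the event holds and $\|\nabla F(\hat x)\|\le c_1\varepsilon$ is at most $NN_qe^{-p/11}$, for every algorithm. Take $p$ large. Averaging shows that every algorithm has success probability below $2/3$ on some admissible instance. □

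### E. Proof of Theorem 2

If $n=1$, the weights are known, and the argument below applies with no cuts. Assume $n\ge2$.

*Step 1: good weights have substantial measure.* Restrict the subspace of Assumption 2 to the coordinates in $S$ and project it onto $\mathbf 1^\perp$. Let $P$ be the orthogonal projection onto the result, which has dimension at most $r$. For $\xi\in\mathbf 1^\perp\subset\mathbb R^S$,

$$\|E(x)\xi\|=\|E(x)P\xi\|\le\kappa\sqrt n\,\|P\xi\|.$$

Put $\rho=\min\{\omega,\varepsilon/(\kappa\sqrt n)\}$ and

$$\mathcal B=\{\xi\in\mathbf 1^\perp:\|P\xi\|\le\rho,\ \|\xi-P\xi\|^2\le2n\omega^2/r\},\qquad \mathcal W^*=w^*+\mathcal B.$$

Every $w\in\mathcal W^*$ satisfies $\sup_x\|E(x)w\|\le2\varepsilon$ and $\|w\|\le4\omega\sqrt{n/r}$.

Under the centered version of $\mu$, the two conditions defining $\mathcal B$ are independent. Each coordinate of $P\xi$ in an orthonormal basis of the range of $P$ has absolute value at most $\rho/\sqrt r$ with probability at least $\rho/(2\omega)$. The second condition has probability at least $1/2$ by Markov's inequality. Since $\|w^*-w^0\|\le\omega$, (F1) gives

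$$\mu(\mathcal W^*)\ge\mu_0\triangleq\tfrac12e^{-r/2}\big(\rho/(2\omega)\big)^r.$$

Let $Q$ be the least integer with $(1-1/e)^Q<\mu_0/2$. Then $Q=O(r\log(2+\kappa\omega\sqrt n/\varepsilon))$.

*Step 2: the centroids are short.* While $\mu(\mathcal W)\ge e^{-Q}$, Jensen's inequality gives

$$\langle a,\bar w-w^0\rangle\le Q+\frac{\omega^2\|a\|^2}{2r}\quad\text{for all }a\in\mathbf 1^\perp.$$

Optimizing over $a$ and using $\|w^0\|\le\omega$ yields $\|\bar w\|\le\omega(1+\sqrt{2Q/r})$.

*Step 3: the estimates are accurate.* There are at most $Q$ epochs with a cut and at most $Q$ without one. Thus at most $2Q\tau_2\le2(K+Q)$ steps are attempted.

To obtain one estimate $g$ or $\hat g$, take $O(\log(K+Q))$ independent weighted averages, each with mean-square error at most $\varepsilon^2/36$. Select one that is within $2\varepsilon/3$ of more than half of them. Each average has error at most $\varepsilon/3$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all selected estimates are $\varepsilon$-accurate with probability at least $0.99$. By Step 2 and $\|m\|\le\omega$, one estimate needs $\tilde O(1+\sigma^2\omega^2/\varepsilon^2)$ gradients per client.

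For the cuts, put

$$\omega_1=\omega\max\big\{4\sqrt{n/r},\ 1+\sqrt{2Q/r}\big\},\qquad B=1+\lceil100Q\sigma^2\omega_1^2/\varepsilon^2\rceil.$$

Call $w$ *disturbed* at a cut if $\|\sum_iw_i(\hat g_i-\nabla F_i(x))\|>\varepsilon$. Given the past, this has probability at most $1/(100Q)$ for each $w$ with $\|w\|\le\omega_1$. Hence, with probability at least $0.99$, the current centroid is never disturbed. By Fubini's theorem and Markov's inequality, with probability at least $0.98$, at least half of the measure of $\mathcal W^*$ is never disturbed. We assume these three events from now on.

*Step 4: there are few cuts.* At a cut, $\|E(x)\bar w\|>6\varepsilon$. Therefore $\|\sum_i\bar w_i\hat g_i-\hat g\|>4\varepsilon$, and the centroid is removed. The retained set is closed and convex, so (F4) shows that $\mu(\mathcal W)$ is multiplied by at most $1-1/e$.

An undisturbed $w\in\mathcal W^*$ satisfies $\|\sum_iw_i\hat g_i-\hat g\|\le4\varepsilon$ and is retained. Thus $\mu(\mathcal W)\ge\mu_0/2>(1-1/e)^Q>e^{-Q}$ throughout. Fewer than $Q$ cuts occur, and the algorithm does not abort.

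*Step 5: accuracy and latency.* The accepted steps form one trajectory from $0$, along which $\|g-\nabla F\|\le9\varepsilon$. By (10) with $\gamma=\varepsilon/L$, one of their starting points has $\|\nabla F\|\le20\varepsilon$. The output therefore has $\|\nabla F\|\le22\varepsilon$.

Each attempted step costs $\tilde O(s)$, including the computation for its verification. Each of the at most $2Q$ network-wide aggregations adds $2t_{\rm net}$. Each cut costs $\tilde O(ns)$, since $Q\omega_1^2=\tilde O(n\omega^2)$. Adding these costs proves the theorem. □

### F. Proof of Theorem 3

Give each of the three groups and each client an independent standard Gaussian variable. Assign to client $i$ the sum of its own variable and that of its group, and subtract the average over all clients. Let $\Sigma$ be the covariance matrix of the resulting vector. Then $\Sigma m=0$ and $\Sigma_{ii}\le2$.

If $\mathbf 1^Tw=1$ and $w$ vanishes on one group, the variable of that group has coefficient $-1/3$ in the weighted sum. Thus $\|w\|_\Sigma\ge1/3$, and $\theta_v(4\varepsilon)\ge t_{\rm sep}$ for every $v$.

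Use (6) with $N=\lfloor\min\{T,r/p\}\rfloor$ stages, all of level $0$ and amplitude $4\varepsilon$. The cost of this schedule is at least $Nt_{\rm sep}$. We check that the realized instance belongs to the stated class with high probability.

*Regularity.* By (F2), all $\|u_k\|\le2$ and all $\|z_{k,i}\|\le12$, except with probability at most $N(C+1)e^{-p/2}$. For small $c$, Lemma 3 then shows that each $F_i$ is $L$-smooth, that $\|\nabla F_i-\nabla F\|\le\varepsilon\le\kappa$, and that $F(0)-\inf F\le\Delta$.

*Rank.* Stack the matrices $Z_k$ into $Z\in\mathbb R^{Np\times C}$. By (7), the rows of $E(x)$ lie in the row space of $Z$, whose dimension is at most $Np\le r$.

*Representability.* Fix a cluster $S$. On zero-sum vectors supported on $S$, the group variables and the subtracted average cancel. On this subspace, $Z$ therefore acts as an $Np\times(n-1)$ matrix with independent $\mathcal N(0,16/p)$ entries.

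By (F3) and $n-1\ge4Np$, its smallest singular value is at least $\sqrt{(n-1)/p}$, except with probability at most $e^{-(n-1)/32}\le e^{-p/8}$. The uniform weights $w^0$ on $S$ satisfy $\|Zw^0\|\le12\sqrt N$. Hence some zero-sum $w'$ supported on $S$ satisfies

$$Z(w^0+w')=0,\qquad \|w'\|\le12\sqrt{Np/(n-1)}\le6.$$

Then $w^*=w^0+w'$ has norm at most $7$, and $E(x)w^*\equiv0$. We take a union bound over the clusters.

For a time $t_0<Nt_{\rm sep}/2$, we have $N\le r$ and $N_q\le Cr(2+t_{\rm sep}/h)$. If $c_2$ is large, the exceptional probabilities above and in Lemma 4 add up to less than $1/10$. By Lemma 3(b) and averaging, the algorithm fails to reach accuracy $c_1\varepsilon$ by time $t_0$ on some instance of the class. □

### G. Proof of Corollary 1

Replacing $\varepsilon$ by a constant multiple changes $T$ and $q$ by constant factors, which the estimates below absorb. With $\Sigma$ from (4) and $\mathbf 1^Tw=1$, we have $\|w\|_\Sigma=\|\Pi^Tw-\bar\Pi\|$. For the smooth placement, this becomes

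$$\|w\|_\Sigma^2=\tfrac16\Big\|\sum_iw_i(\cos\vartheta_i,\sin\vartheta_i)\Big\|^2. \tag{11}$$

*Upper bounds.* Apply Theorem 1 with $\delta=\infty$. If weights with $\mathbf 1^Tw=1$ and $\|w\|_\Sigma=0$ are supported within $O(\rho)$ hops of a server, where $\rho\ge1$, the latency is

$$O\big(T(\rho+qn\|w\|^2)\big). \tag{12}$$

For the sorted placement, take $w=m$ and $\rho=D$. Then (12) is $O(T(D+q/D))=O(TD)$.

For the smooth placement, choose an integer $\rho\in[1,D/6]$ of order $D^{2/3}q^{1/6}$. Measure hops from the server at angle $0$. Let $w^{\rm in}$ be uniform on the clusters at fewer than $\rho$ hops, and let $w^{\rm out}$ be uniform on those at $2\rho,\dots,3\rho-1$ hops. Both give $\sin\vartheta_i$ mean zero. Their means of $\cos\vartheta_i$, denoted by $c_{\rm in}$ and $c_{\rm out}$, satisfy

$$c_{\rm in}-c_{\rm out}\ge\cos(2\pi\rho/D)-\cos(4\pi\rho/D)=\Omega(\rho^2/D^2).$$

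The extrapolating weights

$$w=\frac{c_{\rm in}w^{\rm out}-c_{\rm out}w^{\rm in}}{c_{\rm in}-c_{\rm out}}$$

sum to one and make (11) vanish. They satisfy $\|w\|^2=O(D^4/(n\rho^5))$, so (12) is $O(TD^{2/3}q^{1/6})$.

For the random placement, let $S$ contain the clients within $\rho=\max\{\rho_0,\lceil\sqrt q\rceil\}$ hops of a fixed server, where $\rho_0$ depends only on $r$. If $S$ contains all clients, then $D=O(\sqrt q)$ and $w=m$ suffices.

Otherwise, let $V_i$ and $V^*$ consist of the first $r-1$ entries of the $i$-th row of $\Pi$ and of $\bar\Pi$, respectively. Let $\bar V$ and $\hat\Sigma$ be the empirical mean and covariance of the $V_i$ over $S$. The covariance of $V_i$ is positive definite. For large $\rho_0$, the law of large numbers therefore gives $\hat\Sigma\succeq\lambda I$ with probability at least $0.9$, where $\lambda>0$ depends only on $r$. The regression weights

$$w_i=\frac1{|S|}\Big[1+(V_i-\bar V)^T\hat\Sigma^{-1}(V^*-\bar V)\Big],\qquad i\in S,$$

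satisfy $\mathbf 1^Tw=1$, $\Pi^Tw=\bar\Pi$ and $\|w\|^2\le(1+2/\lambda)/|S|$. Thus (12) is $O(T(\rho+q/\rho))=O(T\sqrt q)$.

*Lower bounds.* Use the construction of Appendix D with the pattern (4) and with parameters $6\varepsilon$ and $L$ in place of $\kappa$ and $\delta$. For $T\ge8$, we have $J=3$ and $a_J=6\varepsilon$.

Generate the masks as $Z_k=(\bar a_k/\varepsilon)G_k(\Pi-\mathbf 1\bar\Pi^T)^T$, where $G_k\in\mathbb R^{p\times r}$ has independent $\mathcal N(0,1/p)$ entries. Let $f_l=F^z$ with $z_k=(\bar a_k/\varepsilon)G_k(\mathbf e_l-\bar\Pi)$, where $\mathbf e_l$ is the $l$-th unit vector. Since $F^z$ is affine in $z$, we have $F_i=\sum_l\Pi_{il}f_l$. On the event of Appendix D and for small $c$, Lemma 3 shows that each $f_l$ is $L$-smooth and $\|\nabla f_l-\nabla F\|\le6\varepsilon\le\kappa$. The hard instances are therefore label-skewed instances, and the latency is $\Omega(T\min_v\theta_v(6\varepsilon))$.

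Put $s=\theta_v(6\varepsilon)$, which is $\Omega(1)$. By (2), there are weights summing to one and supported on $O(ns)$ clients within $O(s)$ hops of $v$, such that

$$\|w\|_\Sigma\le1/6,\qquad qn\|w\|^2=O(s).$$

- For any placement, including IID data, $\mathbf 1^Tw=1$ forces $\|w\|^2=\Omega(1/(ns))$. Hence $s=\Omega(\sqrt q)$.
- For the smooth placement, (11) gives $\sum_iw_i(1-\cos(\vartheta_i-\vartheta_v))\ge1/2$, where $\vartheta_v$ is the angle of $v$. On the support of $w$, each factor $1-\cos(\vartheta_i-\vartheta_v)$ is $O(s^2/D^2)$. The Cauchy–Schwarz inequality yields $\|w\|^2=\Omega(D^4/(ns^5))$, and hence $s^6=\Omega(qD^4)$.
- For the sorted placement, weights that vanish on one arc have $\|w\|_\Sigma\ge1/3$. The support must meet all three arcs, so $s=\Omega(D)$. □

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

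[2] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020.

[3] T. Castiglia, A. Das, and S. Patterson, "Multi-level local SGD: Distributed SGD for heterogeneous hierarchical networks," in *Proc. ICLR*, 2021.

[4] Y. Sun, J. Shao, Y. Mao, J. H. Wang, and J. Zhang, "Semi-decentralized federated edge learning for fast convergence on non-IID data," arXiv:2104.12678, 2021.

[5] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," in *Proc. ICML*, 2021.

[6] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[7] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[8] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

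[9] B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec, "Refined convergence and topology learning for decentralized SGD with heterogeneous data," in *Proc. AISTATS*, 2023.

[10] Y. Dandi, A. Koloskova, M. Jaggi, and S. U. Stich, "Data-heterogeneity-aware mixing for decentralized learning," arXiv preprint, 2022.

[11] M. Even, L. Massoulié, and K. Scaman, "Sample optimality and all-for-all strategies in personalized federated and collaborative learning," arXiv:2201.13097, 2022.

[12] O. Marfoq, G. Neglia, A. Bellet, L. Kameni, and R. Vidal, "Federated multi-task learning under a mixture of distributions," in *Proc. NeurIPS*, 2021.

[13] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[14] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

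[15] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

[16] G. Matheron, "Principles of geostatistics," *Econ. Geol.*, vol. 58, 1963.

[17] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM*, vol. 51, 2004.

[18] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[21] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

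[22] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[23] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.

[24] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *Proc. ICML*, 2020.
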